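# A Counterexample to the Peaks-Only Conjecture for Facility Location on Discrete Circles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study randomized strategyproof location of one facility on a circle under the utilitarian social cost. Meir conjectured that the best mechanism only needs the agents' peaks, and stated that the peaks together with their antipodes suffice. We show that both claims fail on discrete circles. On the circle with eight vertices and four or six agents, selecting a uniformly random optimal vertex is strategyproof, whereas every strategyproof mechanism restricted to peaks and antipodes has approximation ratio at least $\frac{13}{12}$. For four agents on the continuous circle, we prove lower bounds of $1.0778$ for all strategyproof mechanisms and $1.102$ for the restricted ones, and give a peaks-only mechanism with ratio $4-2\sqrt2\approx1.172$. The conjecture remains open for the continuous circle and for three agents.

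## 1 Introduction

A planner must place a facility for agents who each want it close to their own location, or *peak*. The planner would like to minimize the sum of distances, but knows only what the agents report. A mechanism is *strategyproof* if no agent can lower her expected distance by lying. Its quality is measured by its worst-case ratio to the optimal cost [10].

On a line, the median is both strategyproof and optimal [9]. On a continuous circle, deterministic onto strategyproof mechanisms are dictatorial [13], and on large discrete circles they are nearly so [5]. Randomization helps: a random dictator obtains ratio $2-\frac2n$ with $n$ agents [1]. Meir [8] improved on this for three agents. Later work gave $7-4\sqrt2$ for five agents [6], $\frac74$ for odd $n$ [11], and $\frac32$ for all $n\ge3$ [4].

Lower bounds are harder, since a mechanism may place the facility anywhere. Meir proposed two ways to restrict its range without loss. His Conjecture 5 says that for every $n$ some best strategyproof mechanism is *peaks-only*. His Proposition 6 says that the peaks and their antipodes suffice. Linear programs for three agents on small discrete circles supported the conjecture. They also gave lower bounds of $1.0456$ in general and $1.0523$ for peaks-only mechanisms.

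The closest work to ours is by Rogowski and Dziubiński [12]. They show that the transformation in the proof of Proposition 6 can destroy strategyproofness, and note that this does not disprove the proposition. They also certify that the best ratio for three agents on the continuous circle lies in $[1.0591,1.10747]$. Chan, Lin and Wang [4] give lower-bound certificates for that circle as well. We know [4] only through the account in [12], and make no numerical comparison with its lower bounds.

### 1.1 Contribution

Our main result refutes both Conjecture 5 and Proposition 6 of [8]. On the circle with eight vertices and $n\in\{4,6\}$ agents, an exactly optimal strategyproof mechanism exists. Restricting the facility to peaks and antipodes forces a ratio of at least $\frac{13}{12}$.

The conjecture also fails where exact optimality is impossible. For four agents on five vertices, the best ratio is exactly $\frac{25}{24}$, and peaks-only mechanisms again need at least $\frac{13}{12}$.

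The same manipulation gives lower bounds on the continuous circle whenever $n$ is a multiple of four. These are $1.0778$ for all strategyproof mechanisms and $1.102$ for those restricted to peaks and antipodes. For four agents we complement them with a peaks-only mechanism of ratio $4-2\sqrt2$. No proof relies on a computer. Table 1 summarizes the results.

## 2 Preliminaries

The domain is either the discrete circle $C_M=\mathbb Z/M\mathbb Z$ with unit edges, or the continuous circle $C=\mathbb R/\mathbb Z$. We write $d$ for the shortest-path distance. On $C$, and on $C_M$ for even $M$, every point $x$ has an antipode $\bar x$. For every $z$, the sum $d(x,z)+d(\bar x,z)$ is half the circumference.

A mechanism $f$ maps each profile $\mathbf a=(a_1,\dots,a_n)$ to a lottery $f_{\mathbf a}$ over the domain. The cost of a lottery $h$ at a point $x$ is $c(x,h)=\mathbb E_{z\sim h}\,d(x,z)$. The social cost is $SC(\mathbf a,h)=\sum_i c(a_i,h)$, and $OPT(\mathbf a)=\min_z SC(\mathbf a,z)$. The *ratio* of $f$ is the least $\phi$ such that $SC(\mathbf a,f_{\mathbf a})\le\phi\cdot OPT(\mathbf a)$ for all $\mathbf a$.

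### 2.1 Mechanism Properties

A mechanism is *strategyproof* if $c(a_i,f_{\mathbf a})\le c(a_i,f_{\mathbf a_{-i},a_i'})$ for all $\mathbf a$, $i$ and $a_i'$. It is *peaks-only* if $f_{\mathbf a}$ is always supported on the points $a_i$. It is *peak-antipodal* if $f_{\mathbf a}$ is always supported on the points $a_i$ and $\bar a_i$.

The first lemma is standard (see [7]).

**Lemma 1.** *Let $f$ be strategyproof. If $\mathbf a'$ differs from $\mathbf a$ only in agents located at $x$ in $\mathbf a$, then $c(x,f_{\mathbf a})\le c(x,f_{\mathbf a'})$.*

*Proof.* Change the reports one at a time. Each change is a deviation of an agent at $x$. ∎

As in [8], we may symmetrize a mechanism. Given a finite group of isometries, apply a uniformly random isometry and a uniformly random permutation of the agents, run $f$, and map the outcome back. This preserves strategyproofness and both support restrictions, and does not increase the ratio. The resulting mechanism is anonymous and commutes with the group. We call it *symmetric*. On $C_M$ we always use the group of all isometries.

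**Lemma 2.** *Let $f$ be symmetric for a group containing the reflection that exchanges $p$ and $q$. Let $\mathbf b$ have half of the agents at $p$ and half at $q$. Then $c(p,f_{\mathbf b})\ge\frac12d(p,q)$. If $f$ is peak-antipodal, then $f_{\mathbf b}$ is a mixture of the uniform lotteries on $\{p,q\}$ and on $\{\bar p,\bar q\}$. If $f$ is peaks-only, then $f_{\mathbf b}$ is uniform on $\{p,q\}$.*

*Proof.* The lottery $f_{\mathbf b}$ is invariant under the reflection, which gives the last two claims. It also gives $c(p,f_{\mathbf b})=c(q,f_{\mathbf b})$, and these two costs sum to at least $d(p,q)$. ∎

## 3 Discrete Circles

Consider the profile $(0,0,3,5)$ on $C_8$. The unique optimum is $0$, which costs the third agent $3$. By reporting $5$ she makes all of $5,6,7,0$ optimal. A fair lottery over the two peaks then costs her only $\frac52$. A fair lottery over all four optimal vertices costs her exactly $3$, because it includes her antipode $7$. Thus a vertex that is neither a reported peak nor the antipode of one deters the lie at no social cost.

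### 3.1 The Uniform Optimum Mechanism

**Definition 1.** The *Uniform Optimum (UO) mechanism* selects a uniformly random vertex among those that minimize the social cost.

**Theorem 3.** *UO is strategyproof on $C_8$ for $n\in\{4,6\}$.*

We first list the possible sets of optimal vertices.

**Lemma 4.** *For $n\in\{4,6\}$ on $C_8$, the optimal set is the whole circle, an arc of at most four vertices, or a rotation of $\{0,2\}$ or of $\{0,1,3,6\}$.*

*Proof.* Let $n_j$ be the number of agents at $j$, and let $\sigma_j=\frac12\big(SC(\mathbf a,j+1)-SC(\mathbf a,j)\big)$. Since $n$ is even, $\sigma_j$ is an integer. We have $\sigma_{j+4}=-\sigma_j$ and $\sigma_j-\sigma_{j-1}=n_j-n_{j+4}$. Hence
$$\sum_{j=0}^{7}|\sigma_j-\sigma_{j-1}|\le 2n\le12 .$$

If $\sigma\equiv0$, every vertex is optimal. Otherwise, count the sign changes of $\sigma$ around the circle, skipping zeros. Since $\sigma_{j+4}=-\sigma_j$, the count is twice an odd number, so it is $2$ or $6$.

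With two sign changes, the optimal set is an arc along whose edges $\sigma$ vanishes. Four consecutive zeros would force $\sigma\equiv0$, so the arc has at most four vertices.

With six sign changes, the displayed bound forces every nonzero entry to be $\pm1$. There are either two antipodal zeros or none. Up to rotation, $(\sigma_0,\dots,\sigma_7)$ is therefore
$$(0,1,-1,1,0,-1,1,-1)\quad\text{or}\quad(-1,-1,1,-1,1,1,-1,1).$$
Taking partial sums gives the optimal sets $\{0,1,3,6\}$ and $\{2,4\}$. ∎

*Proof of Theorem 3.* Suppose one report moves from $j$ to an adjacent vertex $j'$. Let $S$ be the set of four vertices closer to $j'$ than to $j$. We show that the cost at every $x\in S$ weakly decreases. The theorem follows by walking from any false report to the true one along a shortest path.

Let $O$ and $O'$ be the optimal sets before and after the step. The step lowers the social cost by $1$ on $S$ and raises it by $1$ elsewhere. If $O$ meets $S$, then $O'=O\cap S$. Otherwise every vertex of $S$ costs at least $OPT+2$ before the step, because all social costs in a profile have the same parity. In that case $O=O'\setminus S$.

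So for some optimal set $K$, the outcome changes from uniform on $K$ to uniform on $K\cap S$, or from uniform on $K\setminus S$ to uniform on $K$. Nothing changes unless $K$ meets both $S$ and its complement. It therefore suffices to prove the following for such $K$.

$(*)$ For every $x\in S$, the average distance from $x$ to $K\cap S$ is at most the average distance from $x$ to $K\setminus S$.

The list in Lemma 4 is closed under isometries. We may thus take $S=\{1,2,3,4\}$ and, using $z\mapsto5-z$, take $x\in\{1,2\}$.

For $x=2$, every vertex of $S$ is at distance at most $2$ and every other vertex is at distance at least $2$. This proves $(*)$.

For $x=1$, the distances to $1,2,3,4$ are $0,1,2,3$, and the distances to $0,7,6,5$ are $1,2,3,4$.

- If $K$ is the whole circle, the two averages are $\frac32$ and $\frac52$.
- If $K$ is an arc with $p$ vertices in $S$ and $q$ outside, then $p,q\ge1$ and $p+q\le4$, so $|p-q|\le2$. If it crosses the edge $\{0,1\}$, the averages are $\frac{p-1}2\le\frac{q+1}2$. If it crosses $\{4,5\}$, they are $3-\frac{p-1}2\le4-\frac{q-1}2$.
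- If $K$ is a rotation of $\{0,2\}$, it is $\{1,7\}$, $\{2,0\}$, $\{3,5\}$ or $\{4,6\}$. The inequalities are $0\le2$, $1\le1$, $2\le4$ and $3\le3$.
- If $K=\{0,1,3,6\}+k$, the averages are as follows.

| $k$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|---|
| to $K\cap S$ | 1 | 4/3 | 3/2 | 5/3 | 2 | 2 | 3/2 | 1 |
| to $K\setminus S$ | 2 | 2 | 5/2 | 3 | 3 | 8/3 | 5/2 | 7/3 |

Thus $(*)$ holds in all cases. ∎

The stepwise monotonicity used here is called *strong strategyproofness* in [12], and is related to the betweenness condition of Bossert and Sprumont [3]. A precedent for Theorem 3 is the strategyproofness of Kemeny rules for three alternatives [2], whose six rankings form $C_6$.

### 3.2 Peaks and Antipodes Do Not Suffice

**Theorem 5.** *For every even $n\ge4$, every strategyproof peak-antipodal mechanism on $C_8$ has ratio at least $\frac{13}{12}$.*

*Proof.* Let $f$ be such a mechanism, without loss of generality symmetric. Write $n=2k$, $k_1=\lceil k/2\rceil$ and $k_2=\lfloor k/2\rfloor$. Let $\mathbf a$ have $k$ agents at $0$, $k_1$ agents at $3$ and $k_2$ agents at $5$.

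Suppose the agents at $3$ all report $5$. By Lemma 2, the outcome is a mixture of the uniform lotteries on $\{0,5\}$ and $\{4,1\}$. These cost $\frac52$ and $\frac32$ at vertex $3$. By Lemma 1, $c(3,f_{\mathbf a})\le\frac52$. In the same way, $c(5,f_{\mathbf a})\le\frac52$.

The social cost is $3k$ at vertex $0$, $3k+2k_2$ at $1,2,3$, $5k$ at $4$, and $3k+2k_1$ at $5,6,7$. Put
$$\lambda_1=\tfrac14(3k_2-k_1),\qquad\lambda_2=\tfrac14(3k_1-k_2).$$
Both are nonnegative, and their sum is $k/2$. We claim that for every $z$,
$$SC(\mathbf a,z)-3k\ \ge\ \lambda_1\big(3-d(3,z)\big)+\lambda_2\big(3-d(5,z)\big).$$
The right side is $0$ at $z=0$ and $k$ at $z=4$. On $\{1,2,3\}$ it is at most $3\lambda_1+\lambda_2=2k_2$. On $\{5,6,7\}$ it is at most $\lambda_1+3\lambda_2=2k_1$. This proves the claim.

Taking expectations gives $SC(\mathbf a,f_{\mathbf a})\ge3k+\frac k4=\frac{13}{12}OPT(\mathbf a)$. ∎

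Since UO has ratio $1$, we obtain our main result.

**Corollary 6.** *On $C_8$ with four or six agents, no best strategyproof mechanism is peak-antipodal. In particular, Conjecture 5 and Proposition 6 of [8] are false.*

### 3.3 An Odd Circle

**Proposition 7.** *For four agents on $C_5$, the best ratio of a strategyproof mechanism is exactly $\frac{25}{24}$. Every strategyproof peaks-only mechanism has ratio at least $\frac{13}{12}$.*

*Proof.* For the lower bounds, let $f$ be symmetric and strategyproof, and write profiles as strings. In $0033$, let $p$ be the probability of each of $0,3$, and let $q$ be the probability of each of $1,2$. Lemmas 1 and 2 give
$$2p+4q=c(4,f_{0033})\ge c(4,f_{4433})\ge\tfrac12 .$$
Hence $c(2,f_{0033})=2-p-3q\le2-\eta$ with $\eta=\frac14$. If $f$ is peaks-only, we can take $\eta=\frac12$.

By strategyproofness and symmetry, each of the last two agents in $0023$ has cost at most $2-\eta$. Their average distance is $2$ at vertex $0$ and at least $\frac12$ elsewhere. So $f$ avoids $0$ with probability at least $2\eta/3$. The social cost is $4$ at vertex $0$ and $5$ elsewhere, so the ratio is at least $1+\eta/6$.

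For the upper bound, write $\langle p,q\rangle$ for the uniform lottery on $\{p,q\}$. Let $A$ select $0,1,2$ with probabilities $\frac14,\frac12,\frac14$. Let $B_z$ select $z$ with probability $\frac56$, and each of $z\pm2$ with probability $\frac1{12}$. Up to symmetry there are ten profiles, and we assign
$$0000,0001,0002,0013,0014\mapsto0,\qquad 0011,0012\mapsto\langle0,1\rangle,$$
$$0123\mapsto\langle1,2\rangle,\qquad0022\mapsto A,\qquad0023\mapsto B_0 .$$
Each lottery is invariant under the symmetries of its profile, so this defines a symmetric mechanism. It is optimal except at $0023$, where it costs $4+\frac16$ instead of $4$.

Up to symmetry, an agent faces one of five menus.

| others | report 0 | report 1 | report 2 | report 3 | report 4 |
|---|---|---|---|---|---|
| 000 | $0$ | $0$ | $0$ | $0$ | $0$ |
| 001 | $0$ | $\langle0,1\rangle$ | $\langle0,1\rangle$ | $0$ | $0$ |
| 002 | $0$ | $\langle0,1\rangle$ | $A$ | $B_0$ | $0$ |
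| 012 | $\langle0,1\rangle$ | $1$ | $\langle1,2\rangle$ | $\langle1,2\rangle$ | $\langle0,1\rangle$ |
| 013 | $0$ | $1$ | $\langle1,2\rangle$ | $B_3$ | $\langle4,0\rangle$ |

The costs of $A$ at $0,\dots,4$ are $1,\frac12,1,\frac74,\frac74$. Those of $B_0$ are $\frac13,\frac{13}{12},\frac74,\frac74,\frac{13}{12}$. In each row, the entry for report $x$ has the least cost at $x$, so the mechanism is strategyproof. ∎

## 4 The Continuous Circle

### 4.1 Lower Bounds

We again start from two tied camps and split one of them. This time the departing agent moves in small steps, and we use the approximation guarantee at every step.

**Theorem 8.** *For four agents on $C$, every strategyproof mechanism has ratio greater than $1.0778$. Every strategyproof peak-antipodal mechanism has ratio greater than $1.102$.*

*Proof.* Let $f$ be strategyproof with ratio $1+\rho<\infty$. Fix rationals $0<s_0<t<\frac14$, and an even $N$ such that $s_0$ and $t$ are multiples of $\delta=1/N$. Symmetrize $f$ over the isometries that preserve the grid $\delta\mathbb Z/\mathbb Z$. For grid values $s\in[s_0,t]$, put
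$$x_s=\tfrac12-s,\qquad y=\tfrac12+t,\qquad \mathbf a(s)=(0,0,x_s,y),\qquad U(s)=c(x_s,f_{\mathbf a(s)}).$$

Let $e_s(z)=SC(\mathbf a(s),z)-(1-s-t)$. Direct computation gives:

- $e_s(z)=2\min\{z,t\}$ for $z\in[0,\frac12-s]$;
- $e_s(z)=2\min\{|z|,s\}$ for $z\in[-\frac12+t,0]$;
- $e_s(z)\ge2s$ on the remaining arc, between $x_s$ and $y$.

So $OPT(\mathbf a(s))=1-s-t$, and $e_s\ge2s$ outside the arc $[-s,t]$. By Markov's inequality, under $f_{\mathbf a(s)}$,
$$\Pr\big[z\notin[-s,t]\big]\le\frac{\rho(1-s-t)}{2s}.\tag{1}$$

*The first profile.* Let $\mathbf b=(0,0,y,y)$. Strategyproofness gives $U(s_0)\le c(x_{s_0},f_{\mathbf b})$. The antipode of $x_{s_0}$ is $-s_0$, and Lemmas 1 and 2 give
$$c(-s_0,f_{\mathbf b})\ge c\big(-s_0,f_{(-s_0,-s_0,y,y)}\big)\ge\tfrac12\big(\tfrac12-s_0-t\big).$$
Subtracting from $\frac12$, we obtain
$$U(s_0)\le\tfrac14+\tfrac t2+\kappa s_0\tag{2}$$
with $\kappa=\frac12$.

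If $f$ is peak-antipodal, then $f_{\mathbf b}$ mixes the uniform lotteries on $\{0,y\}$ and on their antipodes. These cost $\frac14+\frac t2$ and $\frac14-\frac t2$ at $x_{s_0}$. In that case (2) holds with $\kappa=0$.

*One step.* Let $s+\delta\le t$. An agent at $x_{s+\delta}$ can report $x_s$, so $U(s+\delta)\le c(x_{s+\delta},f_{\mathbf a(s)})$. The difference $d(x_{s+\delta},z)-d(x_s,z)$ equals $-\delta$ on $[-s,t]$ and is at most $\delta$ elsewhere. By (1),
$$U(s+\delta)\le U(s)-\delta+\delta\rho\,\frac{1-s-t}{s}.\tag{3}$$

*The last profile.* The profile $\mathbf a(t)$ is invariant under $z\mapsto-z$. Hence $U(t)$ is the expectation of $\frac12\big(d(x_t,z)+d(y,z)\big)$. This quantity equals $\frac12-t$ on $[-t,t]$ and is at least $t$ everywhere. By (1),
$$U(t)\ge\tfrac12-t-\big(\tfrac12-2t\big)\frac{\rho(1-2t)}{2t}.\tag{4}$$

Sum (3) over $s=s_0,s_0+\delta,\dots,t-\delta$ and combine with (2) and (4). The resulting inequality no longer involves $U$, so we may let $N\to\infty$. This yields
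$$\rho\ \ge\ \frac{\frac14-\frac t2-(1+\kappa)s_0}{\frac{(1-2t)(1-4t)}{4t}+(1-t)\ln\frac t{s_0}-(t-s_0)} .$$

For $\kappa=\frac12$, take $t=\frac17$ and $s_0=\frac1{24}$. For $\kappa=0$, take $t=\frac3{20}$ and $s_0=\frac2{25}$. The two bounds are
$$\frac{13/112}{\frac{73}{168}+\frac67\ln\frac{24}7}>0.0778\qquad\text{and}\qquad\frac{19/200}{\frac{119}{300}+\frac{17}{20}\ln\frac{15}8}>0.102 .\qquad∎$$

**Corollary 9.** *For every $n\ge4$, the bounds of Theorem 8 hold after multiplication by $\lfloor n/4\rfloor/\lceil n/4\rceil$. In particular, they hold unchanged when $4$ divides $n$.*

*Proof.* Take an $n$-agent strategyproof mechanism with ratio $\phi$. Split the agents into four groups of size $\lfloor n/4\rfloor$ or $\lceil n/4\rceil$, and let each of four players report for one group. By Lemma 1 this is a strategyproof four-agent mechanism, and it keeps any support restriction. Its ratio is at most $\phi\lceil n/4\rceil/\lfloor n/4\rfloor$. ∎

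### 4.2 The Harmonic Mechanism

Call a four-agent profile *generic* if no two agents coincide or are antipodal. Its agents form two *diagonals*, meaning pairs that are not adjacent on the circle. The shortest arc of each diagonal passes through exactly one agent of the other diagonal. Name these two agents $1$ and $2$, so that the clockwise order is $4,1,2,3$. Put
$$\ell=d(a_1,a_2),\quad s=\tfrac12-d(a_1,a_3),\quad t=\tfrac12-d(a_2,a_4),\quad r=\tfrac12-\ell-s-t .$$
Clockwise from $a_4$, the four arcs have lengths $r+s$, $\ell$, $r+t$ and $\frac12-r$.

**Definition 2.** Let $H=(\frac1r+\frac1s+\frac1t)^{-1}$ if $r>0$, and $H=0$ otherwise. On a generic profile, the *Harmonic mechanism* selects $a_i$ with probability $p_i$, where
$$p_3=\frac H{2t},\qquad p_4=\frac H{2s},\qquad p_1=\frac12-p_4,\qquad p_2=\frac12-p_3 .$$
On any other profile, it shifts the $i$th report by $i\varepsilon$ and takes the limiting lottery as $\varepsilon\downarrow0$.

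The limit exists: for small $\varepsilon$ the shifted profile is generic, and the probabilities are bounded rational functions of $\varepsilon$. The mechanism is peaks-only.

**Theorem 10.** *For four agents on $C$, the Harmonic mechanism is strategyproof and has ratio exactly $4-2\sqrt2$.*

*Proof.* Both the incentive and the approximation inequalities pass to the limit, so we consider generic profiles.

*Approximation.* The points $a_1$ and $a_2$ lie on the shortest arcs of both diagonals. They are therefore optimal, and $OPT=1-s-t=2\ell+2r+s+t$. If $r<0$, the mechanism is optimal.

Let $r>0$ and $Q=\frac12(\ell+r+H)$. Using $H(\frac rs+\frac rt)=r-H$, the costs of agents $1,2,3,4$ simplify to
$$Q,\qquad Q,\qquad Q+t,\qquad Q+s.\tag{5}$$
Their sum is $OPT+2H$. By Cauchy–Schwarz, $(2r+s+t)/H\ge(2+\sqrt2)^2$. Hence $2H/OPT\le3-2\sqrt2$, with equality in the limit $\ell\to0$, $s=t=\sqrt2\,r$.

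*Incentives.* Move a report from the true location to a false one along a shortest path. We show that the cost at the true location never decreases.

The path meets finitely many non-generic profiles, each with exactly one coinciding or antipodal pair. The lottery is continuous at each of them. If a diagonal becomes antipodal, the lottery tends from both sides to the uniform lottery on the other diagonal. Otherwise $s$ and $t$ stay positive, agents who pass each other exchange names, and the formulas are continuous, including at $r=0$.

As suggested in [8], we now compare derivatives. Let agent $i$ move at unit speed through generic profiles, and put $\varphi(x)=\sum_j\dot p_j\,d(x,a_j)$. At a point $x$ in the open semicircle behind her, the cost changes at rate $\varphi(x)+p_i$. This semicircle contains her true location, so it suffices to show that the rate is nonnegative there. If $r<0$, then $\varphi\equiv0$ and we are done.

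Let $r>0$, and put $\alpha=H/t$, $\beta=H/s$ and $\gamma=H/r$. Then $\alpha+\beta+\gamma=1$, $\partial_sH=\beta^2$ and $\partial_rH=\gamma^2$.

By reflection, we may assume $i\in\{1,3\}$. Costs at antipodal points change at opposite rates, so one direction of motion suffices for each agent.

- Agent 3 moves toward $a_2$. Then $\dot s=1$, $\dot r=-1$, and $2\dot Q=-1+\beta^2-\gamma^2$.
- Agent 1 moves toward $a_2$. Then $\dot s=1$, $\dot\ell=-1$, and $2\dot Q=-1+\beta^2$.

In both cases $\dot t=0$ and $-1\le\dot Q\le0$.

The function $\varphi$ is affine between consecutive points of the clockwise sequence
$$a_1,\ a_2,\ \bar a_4,\ a_3,\ \bar a_1,\ \bar a_2,\ a_4,\ \bar a_3 .$$
The points of this sequence strictly behind the mover are $a_4$ and the antipodes of the other two stationary agents. By (5), the rates there are $\dot Q+1\ge0$ and $-\dot Q\ge0$.

It remains to check the two ends of the semicircle. Since $\varphi(\bar a_i)=-\varphi(a_i)$, we need $|\varphi(a_i)|\le p_i$. Differentiating the mover's entry in (5) gives
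$$\dot Q=\varphi(a_i)+\sum_{j\ne i}p_j\,\dot d(a_i,a_j).$$
The sum equals $-p_1-p_2+p_4$ for $i=3$, and $-p_2-p_3+p_4$ for $i=1$. In the two respective cases,
$$\varphi(a_3)=\tfrac12\big((1-\beta)^2-\gamma^2-\alpha\big)=(\gamma-\beta)\,p_3,\qquad\varphi(a_1)=\tfrac12(\beta^2-\beta)=-\beta\,p_1 .$$
Both satisfy the required bound. ∎

## 5 Discussion

| domain | agents | all strategyproof mechanisms | peaks-only mechanisms |
|---|---|---|---|
| $C_8$ | $4$ or $6$ | $1$ | $\ge13/12$ (\*) |
| $C_5$ | $4$ | $25/24$ | $\ge13/12$ |
| $C$ | $4$ | $[1.0778,\ 1.1716]$ | $[1.102,\ 1.1716]$ (\*) |
| $C$ | multiple of $4$ | $>1.0778$ | $>1.102$ (\*) |

**Table 1.** Best achievable ratios. (\*) The lower bound also holds when antipodes are allowed.

On a circle, the optimal social cost is always attained at a peak, so other locations are needed only for incentives. When an entire arc is optimal, a mechanism can choose how to spread probability within it. This choice changes the cost of an agent on the far side who lied to create the tie. Peaks and antipodes do not leave enough of this freedom.

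We have not separated the two classes on the continuous circle, where our intervals overlap. Any strategyproof four-agent mechanism with ratio at most $1.102$ would do so. Our examples also leave the conjecture open for odd $n$, and are consistent with the three-agent computations in [8].

Finally, [12] reports a floating-point upper bound of $1.0723$ for three agents on the continuous circle. If that bound is certified, Theorem 8 implies that four agents are strictly harder than three. How much further the best ratio grows with $n$ remains open.

## References

1. N. Alon, M. Feldman, A. D. Procaccia, M. Tennenholtz. Strategyproof approximation mechanisms for location on networks. arXiv:0907.2049, 2009.
2. S. Athanasoglou. Strategyproof and efficient preference aggregation with Kemeny-based criteria. *Games and Economic Behavior* 95, 2016.
3. W. Bossert, Y. Sprumont. Strategy-proof preference aggregation: possibilities and characterizations. *Games and Economic Behavior* 85, 2014.
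4. Chan, Lin, Wang, 2026. Cited as [CLW26] in [12].
5. E. Dokow, M. Feldman, R. Meir, I. Nehama. Mechanism design on discrete lines and cycles. *EC*, 2012.
6. I. Farjoun (advised by R. Meir). Strategyproof facility location for five agents on a circle using PCD. arXiv:2510.17435, 2025.
7. P. Lu, X. Sun, Y. Wang, Z. A. Zhu. Asymptotically optimal strategy-proof mechanisms for two-facility games. *EC*, 2010.
8. R. Meir. Strategyproof facility location for three agents on a circle. *SAGT*, 2019. arXiv:1902.08070.
9. H. Moulin. On strategy-proofness and single peakedness. *Public Choice* 35, 1980.
10. A. D. Procaccia, M. Tennenholtz. Approximate mechanism design without money. *ACM Transactions on Economics and Computation* 1, 2013.
11. K. Rogowski, M. Dziubiński. Improved approximation ratio for strategyproof facility location on a cycle. arXiv:2505.12943, 2025.
12. K. Rogowski, M. Dziubiński. Search and verification for strategyproof facility location on metric graphs. arXiv:2611.05092, 2026.
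13. J. Schummer, R. V. Vohra. Strategy-proof location on a network. *Journal of Economic Theory* 104, 2002.
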